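# Almost Global Stabilization of Non-Affine Nonlinear Systems by Smooth Static Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Lyapunov control searches for a smooth static feedback with a large region of attraction (ROA). Every ROA lies in the null-controllable set, and when the input enters nonlinearly, every continuous feedback may miss an open part of that set. This paper proves that such a loss is exceptional in dimension three and higher. Consider a smooth system $\dot x=f(x,u)$ with $n\ge3$ states, a stabilizable linearization and an explicit nondegeneracy property. We construct one smooth time-invariant state feedback that attracts almost every null-controllable state, without assuming that the velocity sets are convex. The nondegeneracy property holds on an open dense set of systems, for any number of inputs. In dimensions one and two the conclusion fails on an open set of systems. As a consequence of the main theorem, a neural controller and a neural Lyapunov function, verified from finitely many samples of the unknown dynamics, can certify any volume below that of the null-controllable set.

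## 1 Introduction

Enlarging the certified region of attraction is a central aim of learning-based control. Zhou, Quartz, De Sterck and Liu [1], building on [2], learn an unknown system $\dot x=f(x,u)$ together with a static neural controller and a Lyapunov function. Given a stabilizing feedback, they show that a neural Lyapunov function captures its ROA up to a set of small measure. They do not determine how large an ROA their class of feedback laws can produce, and they leave the design of a complete algorithm open.

The natural benchmark is the null-controllable set $\mathcal C$, the set of states that some open-loop input drives to the origin. A smooth static feedback cannot always attract all of $\mathcal C$, because an ROA is contractible and $\mathcal C$ need not be. The approximation in measure used in [1] suggests asking instead whether it can attract almost all of $\mathcal C$.

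For the general model of [1], a classical example says no. Sontag and Sussmann [3] gave a scalar system whose useful inputs form disconnected branches, so that every continuous feedback loses a half-line of initial states.

We show that for $n\ge3$ the answer is nevertheless yes for an open dense set of systems, described by checkable rank conditions. The proof first combines open-loop trajectories into a flux of positive divergence. This flux uses several inputs at the same state, and without convexity it need not be parallel to any available velocity. The main step replaces the mixture by one smooth, rapidly oscillating feedback while nearly preserving the divergence.

**Related work.** Asymptotic controllability implies stabilizability by discontinuous feedback [4, 5]. For non-affine systems, even a smooth control Lyapunov function gives in general only a relaxed [6] or time-varying [7] continuous stabilizer. See [8] for a survey.

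The closest earlier theorem is due to Rifford [9], who obtains smooth almost globally stabilizing feedback for driftless control-affine systems. His theorem needs no local stabilizer and is not contained in ours. Feedback that is smooth outside a repulsive singular set is studied in [10].

Our convergence criterion is Rantzer's density criterion [11], which makes synthesis convex for control-affine systems [12]. Superposing trajectories is the idea behind occupation measures [13] and flow matching [14]. The feedback in [14] is obtained by averaging inputs, which relies on the affine structure. Our oscillations follow the method of convex integration [15], which also produces nowhere vanishing divergence-free fields in dimension at least three. Here the field must in addition take its values in a prescribed nonconvex cone, which may have empty interior.

On the learning side, Liu [16] proves that neural Lyapunov functions exhaust the ROA of a given autonomous system with a stable homogeneous leading part. Hsieh, Waga and Suenaga [17] give a terminating black-box search within a fixed space of Lyapunov candidates. Neither addresses which ROA a controller can achieve.

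**Contributions.**

- We prove almost global stabilizability on $\mathcal C$ by smooth static feedback for nondegenerate non-affine systems with $n\ge3$ (Theorem 1). To our knowledge, no general result of this kind was available for nonconvex velocity sets.
- We prove that this property is generic exactly when $n\ge3$ (Theorem 2).
- We deduce a complete procedure for learning a neural controller with a certified ROA of prescribed volume (Theorem 3).

## 2 Preliminaries

We consider
$$\dot x=f(x,u),\qquad x\in D,\quad u\in U. \tag{1}$$
Here $D\subseteq\mathbb R^n$ is open and contains the origin, $U\subseteq\mathbb R^m$ is open and convex, and $f$ is smooth, meaning $C^\infty$. Solutions are required to remain in $D$. We write $\mu$ for Lebesgue measure, $\mathcal H^k$ for Hausdorff measure, $\operatorname{co}$ for the convex hull, and $[v,w]$ for a line segment.

**Model assumptions**

**Assumption 1 (Stabilizable Linearization).** There is $u_0\in U$ with $f(0,u_0)=0$, and the linearization at $(0,u_0)$ is stabilizable.

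A linear-quadratic regulator then gives an exponentially stabilizing affine feedback $\kappa_0$, with $\kappa_0(0)=u_0$, and a quadratic Lyapunov function $V_0$. Set $E_r=\{V_0\le r\}$. After multiplying $V_0$ by a large constant, we have
$$E_3\subset D,\qquad \kappa_0(E_3)\subset U,\qquad \nabla V_0(x)\cdot f(x,\kappa_0(x))<0\ \text{ on }E_3\setminus\{0\}. \tag{2}$$

**Assumption 2 (Nondegeneracy).**

(a) Whenever $f(x,u)=0$, the matrices $A=\partial_xf(x,u)$ and $B=\partial_uf(x,u)$ satisfy $\operatorname{rank}[A\ \ B]=n$ and $\operatorname{rank}[B\ \ AB]\ge2$.

(b) There is a relatively closed set $Z\subset D$, with $\mathcal H^{n-1}(Z)=0$ and containing no nonconstant solution arc of (1), such that the following hold for every $x\in D\setminus Z$ and every nonempty open $U'\subseteq U$.

- (b1) The Lie algebra generated by the fields $f(\cdot,u)$, $u\in U'$, has rank $n$ at $x$.
- (b2) Either $0\notin\operatorname{co}f(x,U)$, or $f(x,U')$ spans a space of dimension at least three.

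**Remark 1.** For $n\ge2$, condition (a) holds if the linearization at every equilibrium is controllable. If $f$ is real analytic, it suffices by analytic continuation to check (b1) and (b2) for $U'=U$.

**Definition 1 (Null-Controllable Set).** The set $\mathcal C$ consists of the states that some piecewise constant input steers into $\operatorname{int}E_1$.

The set $\mathcal C$ is open and contains $E_3$. Piecewise constant inputs approximate measurable ones, and $\kappa_0$ can take over in $E_1$. Hence $\mathcal C$ is also the set of states that can be driven asymptotically to the origin by a measurable input that stays in a compact subset of $U$ on bounded time intervals.

**Definition 2 (Region of Attraction).** The ROA of a locally Lipschitz, locally stabilizing feedback $\kappa$ is the set of initial states for which the solution of $\dot x=f(x,\kappa(x))$ exists for all $t\ge0$ and converges to the origin.

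Every ROA is an open subset of $\mathcal C$.

## 3 Learn and Stabilize a Prescribed Volume of States

In this section $f$ is unknown but can be sampled at chosen points, and $D$ and $U$ are open rational boxes. As in [1], we know a Lipschitz constant $L$ of $f$ and a local pair $(\kappa_0,V_0)$ satisfying (2). We take the coefficients of this pair to be computable. Given a compact rational box $K\subset D$ and a rational $v\ge0$, the task is to certify an ROA that covers more than volume $v$ of $K$.

### 3.1 Model of the Unknown Dynamics

Let $\phi(x,u)$ be the value of $f$ at a nearest sample, and let $e(x,u)$ be $L$ times the distance to that sample. Then $|f-\phi|\le e$. A neural model with the error bound of [1] can be used in the conditions below in the same way.

### 3.2 Neural Controller and Lyapunov Conditions

Fix a computable smooth cutoff $\zeta$ with values in $[0,1]$, equal to $1$ on $E_{1/2}$ and to $0$ outside $E_1$. A *candidate* consists of a finite union $X\subset D$ of compact rational boxes and two one-hidden-layer $\tanh$ networks with rational weights,
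$$\pi:\mathbb R^n\to\mathbb R^m,\qquad V:\mathbb R^n\to\mathbb R.$$
Its controller is $\kappa_\pi=\zeta\kappa_0+(1-\zeta)\pi$. The conditions to be verified are
$$E_1\subset\operatorname{int}X,\qquad \pi(X)\subset U,\qquad V>1\ \text{ on }\partial X, \tag{3}$$
$$\nabla V\cdot\phi(x,\kappa_\pi(x))+|\nabla V|\,e(x,\kappa_\pi(x))<0\quad\text{if }x\in X,\ V(x)\le1,\ V_0(x)\ge\tfrac12, \tag{4}$$
$$\mu\{x\in K\cap X:V(x)<1\}>v. \tag{5}$$

**Algorithm 1.** Enumerate the candidates. For $j=1,2,\dots$:

1. Sample $f$ at the points of the grid of mesh $2^{-j}$ that lie in $D\times U$ and in the ball of radius $j$.
2. For each of the first $j$ candidates, try to prove (3)–(5) by interval arithmetic, with boxes of width $2^{-j}$ and precision $2^{-j}$.
3. If a candidate passes, return it and stop.

This is an exhaustive search. Its completeness depends on whether a suitable static feedback exists, which is the subject of the next section.

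## 4 Theoretical Guarantees

### 4.1 Existence of almost globally stabilizing feedback

**Theorem 1 (Almost Global Stabilization).** *Let $n\ge3$ and suppose Assumptions 1 and 2 hold. There is a smooth feedback $\kappa:\mathcal C\to U$, equal to $\kappa_0$ on $E_1$, whose ROA $\mathcal A$ satisfies*
$$\mu(\mathcal C\setminus\mathcal A)=0.$$
*Moreover, there is a smooth integrable density $\rho>0$ on $\mathcal C$ such that*
$$\operatorname{div}\big(\rho\,f(\cdot,\kappa)\big)>0\quad\text{on }\mathcal C\setminus\operatorname{int}E_1. \tag{6}$$

The feedback is smooth on all of $\mathcal C$, including the exceptional null set. In particular, if $\mathcal C=\mathbb R^n$, it is smooth on $\mathbb R^n$ and attracts almost every initial state.

The idea of the proof is as follows, with details in the appendix. Suppose two inputs are joined by a path whose velocities lie in a half-space $\{w:\xi\cdot w>0\}$. Then $\xi\cdot x$ can serve as a clock, and a static feedback can alternate between the two inputs. By nesting finitely many such oscillations, we weaken the half-space condition considerably: to add a flux in direction $Y$, the velocities along the path only have to avoid the single ray opposite to $Y$. A curve of directions misses a generic ray as soon as three dimensions are available.

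### 4.2 The dimension threshold

Say that $f$ has *property (S)* if the following holds at every equilibrium with a stabilizable linearization: some smooth feedback, defined on the null-controllable set of that equilibrium, stabilizes it and attracts almost all of that set. We give $C^\infty(D\times U,\mathbb R^n)$ the Whitney topology.

**Theorem 2 (Genericity and Sharpness).** *Let $m\ge1$.*

*(a) If $n\ge3$, then Assumption 2, and hence property (S), holds on an open dense set of systems.*

*(b) If $n\in\{1,2\}$, $D=\mathbb R^n$ and $U=\mathbb R^m$, then (S) fails on a nonempty open set of systems. Each has an equilibrium with a stabilizable linearization and $\mathcal C=\mathbb R^n$, yet every locally Lipschitz feedback leaves a nonempty open set of states unattracted.*

### 4.3 Completeness for unknown nonlinear systems

**Theorem 3 (Complete Learning).** *In the setting of Section 3, let $n\ge3$ and suppose Assumptions 1 and 2 hold. Algorithm 1 stops if and only if $v<\mu(K\cap\mathcal C)$. When it stops, $\kappa_\pi$ makes the origin exponentially stable for the true system, and $\{x\in X:V(x)\le1\}$ lies in its ROA.*

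Thus the supremum of the volumes certified by static neural controllers from finite data equals the volume that open-loop control achieves with full knowledge of $f$.

## 5 Examples

### 5.1 An unstable system with polynomial input

Consider, with $u\in\mathbb R$,
$$\dot x_1=x_1+u,\qquad \dot x_2=2x_2+u+u^3,\qquad \dot x_3=3x_3+u+u^5.$$
Every linearization is controllable, since $A=\operatorname{diag}(1,2,3)$ and all entries of $B$ are nonzero. The velocities over any interval of inputs span $\mathbb R^3$. Hence Assumptions 1 and 2 hold with $Z=\emptyset$.

Every nonzero linear functional is unbounded above on the curve $f(x,\mathbb R)$, so the convex hull of this curve is $\mathbb R^3$. Rapid switching can therefore follow any line segment approximately, and $\mathcal C=\mathbb R^3$. By Theorem 1, one smooth scalar feedback attracts almost all of $\mathbb R^3$.

### 5.2 Mechanical systems

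Let $\dot q=p$, $\dot p=g(q,p,u)$, with $q\in\mathbb R^d$, $d\ge2$ and $g$ real analytic. Take $Z=\{p=0\}$. This set has codimension $d$ and contains only constant solutions. Outside it, $0\notin\operatorname{co}f(x,U)$ because $\dot q=p\neq0$.

Theorem 1 therefore applies to every such system that satisfies the Lie rank condition and has controllable linearizations at its equilibria. The force $g$ need not be affine or monotone in the input.

### 5.3 Obstructions

A version of the Sontag–Sussmann example [3, 8] is
$$\dot x=x\,P_1P_2,\qquad P_1=(u-1)^2+1-x^2,\quad P_2=(u+1)^2+x^2-2. \tag{7}$$

In the plane, identified with $\mathbb C$, we use a different obstruction:
$$\dot x=-e^{i\alpha(|x|,u)}x,\qquad \alpha(r,u)=\alpha_0(r)+u\,\alpha_1(r). \tag{8}$$
Here $\alpha_0$ is smooth, equals $0$ for $r\le2$ and equals $2\pi$ for $r\ge3$. The function $\alpha_1$ is smooth, supported in $(1,4)$ and positive on $[2,3]$. The velocity $-x$ is available at every state. However, a trajectory crossing the annulus under continuous feedback must make a full turn, which would force it to cross itself.

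Appendix B proves that both obstructions persist under perturbation. It also shows that Assumption 2 cannot simply be omitted in any dimension.

The null set in Theorem 1 is unavoidable too. For $\dot x=u$ on the complement of a closed ball in $\mathbb R^3$, with $U=\mathbb R^3$, the assumptions hold and $\mathcal C=D$ is not contractible.

## 6 Conclusion

For generic nonlinear systems with at least three states, requiring the controller to be smooth, static and time-invariant costs only a null set of initial states. This identifies the best possible ROA, in measure, for neural Lyapunov control, and makes a sample-based search complete. With one or two states the loss can be an open set and can survive perturbation.

## Appendix A: Proofs

We use five standard results.

- **Parametric Sard theorem** [18]. If $0$ is a regular value of a smooth map $\Phi(y,z)$, then it is a regular value of $\Phi(\cdot,z)$ for almost every $z$.
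- **Jet transversality** [18]. The smooth maps whose jets avoid a closed semialgebraic set, of codimension greater than the source dimension, form an open dense set in the Whitney topology.
- **Krener's theorem** [19]. Suppose a family of smooth fields has full Lie rank at $x$. For every neighborhood $W$ of $x$, the points reached from $x$ by forward concatenations of their flows within $W$ form a set with nonempty interior.
- **Converse Lyapunov theorem** [20]. On the ROA of an asymptotically stable equilibrium of a smooth field, there is a smooth, proper, positive definite function whose Lie derivative is negative away from the equilibrium.
- **Universal approximation** [21]. One-hidden-layer $\tanh$ networks approximate smooth functions and their first derivatives uniformly on compact sets.

Fix a smooth function $h:\mathbb R\to[0,1]$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. Paths are concatenated after reparametrization by $h$, so concatenations are smooth. In A.1–A.4 we assume the hypotheses of Theorem 1.

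### A.1 A base feedback and admissible paths

**Lemma 1.** *There is a smooth $\kappa_b:D\to U$, equal to $\kappa_0$ on $E_2$, with the following property. For $b=f(\cdot,\kappa_b)$, the set $Q=\{x\ne0:b(x)=0\}$ is discrete and closed in $D$, and $\operatorname{div}b>0$ on $Q$.*

*Proof.* Interpolating between $\kappa_0$ and $u_0$ inside $E_3$ gives a smooth $\kappa_1:D\to U$ equal to $\kappa_0$ on $E_2$. Choose a smooth $\chi\ge0$ that vanishes exactly on $E_2$ and satisfies $\kappa_1(x)+\chi(x)z\in U$ for $|z|<1$.

By Assumption 2(a), zero is a regular value of $(x,z)\mapsto f(x,\kappa_1(x)+\chi(x)z)$ for $x\notin E_2$. By Sard's theorem, some feedback $\kappa_2=\kappa_1+\chi z$ has only nondegenerate closed-loop zeros outside $E_2$. By (2) there are none in $E_2\setminus\{0\}$. The nonzero zeros therefore form a closed discrete set $Q$.

Fix $q\in Q$. Let $A_c$ be the invertible closed-loop Jacobian at $q$, and let $B=\partial_uf(q,\kappa_2(q))$. Feedback does not change $\operatorname{rank}[B\ \ AB]$, so $\operatorname{rank}[B\ \ A_cB]\ge2$. We claim that there is a smooth path of matrices $M(t)$, $t\in[0,1]$, with
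$$M(0)=0,\qquad \det(A_c+BM(t))\ne0,\qquad \operatorname{tr}(A_c+BM(1))>0.$$

Suppose first that some nonzero $g=Bw$ is not an eigenvector of $A_c$. Then $g$ and $A_c^{-1}g$ are independent. Choose $k$ with $k\cdot A_c^{-1}g=0$ and $k\cdot g>-\operatorname{tr}A_c$. The path $M(t)=twk^\top$ leaves the determinant unchanged and has the required final trace.

Otherwise the range of $B$ is $A_c$-invariant, so $\operatorname{rank}B\ge2$. Take independent $g,g'$ in this range and first move $A_c$ linearly to $A_c+\eta g'g^\top$, with $\eta>0$ small. The vector $g$ is no longer an eigenvector, and the first case applies. This proves the claim.

Let $\psi$ be a cutoff with values in $[0,1]$, supported in the unit ball and equal to $1$ near $0$. Add $M(\psi((x-q)/r))(x-q)$ to $\kappa_2$. Near $q$, the new closed-loop field is
$$\big(A_c+BM(\psi((x-q)/r))\big)(x-q)+O(|x-q|^2),$$
uniformly in $r$. For small $r$, the input stays in $U$, the only zero in the ball of radius $r$ is $q$, and the divergence at $q$ is positive. Make this change in disjoint, locally finite balls outside $E_2$, one for each $q\in Q$. ∎

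For $u\in U$, define the relatively closed set
$$Z_u=\{x\in D:\ f(x,w)=0\text{ for some }w\in[\kappa_b(x),u]\}.$$
Call a compact trajectory arc *admissible* if it is an arc of $b$, or an arc of some $f(\cdot,u)$ that avoids $Z\cup Z_u$.

**Lemma 2.** *Every $x\in\mathcal C\setminus(Q\cup\{0\})$ is joined to $\operatorname{int}E_1$ by a finite concatenation of admissible arcs in $\mathcal C$.*

*Proof.* By Assumption 2(a), zero is a regular value of
$$(x,s,u)\mapsto f\big(x,(1-s)\kappa_b(x)+su\big),\qquad 0<s<1,$$
and also of $f$ itself. By Sard's theorem, for all $u$ in a set $U^*\subseteq U$ of full measure, $Z_u$ is a countable union of points and smooth images of intervals. The endpoint $s=0$ contributes only $Q\cup\{0\}$. Since $n\ge3$, we have $\mathcal H^{n-1}(Z_u)=0$ for $u\in U^*$.

Since $b(x)\ne0$ and $Z$ contains no nonconstant arc, a short arc of $b$ leads to a point $x'\in\mathcal C\setminus Z$ with $b(x')\ne0$. Choose a neighborhood $W\subset\mathcal C\setminus Z$ of $x'$ and a convex open $U'\subseteq U$ such that $\kappa_b(W)\subset U'$ and $f\ne0$ on $W\times U'$. All arcs in $W$ with constant input in $U'$ are admissible.

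Condition (b1) at $x'$ is witnessed by finitely many inputs in $U'$. By Krener's theorem, admissible arcs from $x'$ reach every point of some nonempty open set $W'\subset W$.

Choose a point of $W'$ and a piecewise constant input steering it into $\operatorname{int}E_1$. Perturb the values $u_1,\dots,u_k$ of this input into $U^*$. After shrinking $W'$, the same input steers all of $W'$ into $\operatorname{int}E_1$.

Consider the initial points in $W'$ whose $j$th arc meets $Z\cup Z_{u_j}$. They lie in a locally Lipschitz image of a subset of $(Z\cup Z_{u_j})\times I_j$, where $I_j$ is the $j$th time interval. This product has zero $\mathcal H^n$ measure. Hence almost every point of $W'$ produces only admissible arcs. These arcs lie in $\mathcal C$ by its definition. ∎

### A.2 A flux that mixes inputs

We must also prevent escape to infinity or to the boundary of $\mathcal C$. Fix a smooth proper function $\Psi:\mathcal C\to[0,\infty)$ and put
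$$c(x,u)=\sqrt{1+(\nabla\Psi(x)\cdot f(x,u))^2},\qquad \hat f=(f,c).$$
A hat always denotes an $\mathbb R^{n+1}$-valued map, and the same letter without the hat denotes its first $n$ components. The *mass* of a field $\hat Y$ is the integral of its last component. For compactly supported $\hat Y$, define the seminorm
$$\|\hat Y\|=\sup|\operatorname{div}Y|+|\operatorname{mass}\hat Y|.$$

**Lemma 3.** *There are a smooth $\rho_b>0$ on $\mathcal C$, inputs $u_i\in U$, and nonnegative functions*
$$a_i\in C_c^\infty\big(\mathcal C\setminus(E_1\cup Z\cup Z_{u_i})\big),\qquad i\ge1,$$
*with supports locally finite in $\mathcal C$, such that*
$$\hat J=\rho_b\,\hat f(\cdot,\kappa_b)+\sum_i a_i\,\hat f(\cdot,u_i)$$
*has finite mass and $\operatorname{div}J>0$ on $\mathcal C\setminus\operatorname{int}E_1$.*

*Proof.* A *term* is a field $a\hat f(\cdot,\kappa_b)$ or $a\hat f(\cdot,u)$ with $0\le a\in C_c^\infty(\mathcal C)$. In the second case, $\operatorname{supp}a$ must avoid $E_1\cup Z\cup Z_u$. A *partial sum* is a finite sum $\hat S$ of terms with $\operatorname{div}S\ge0$ outside $\operatorname{int}E_1$. Define the open set
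$$P(S)=\operatorname{int}E_1\cup\{\operatorname{div}S>0\}.$$

To start, let $a=\exp(-\lambda/(2-V_0))$ on $\{V_0<2\}$ and $a=0$ elsewhere. On $\{1\le V_0<2\}$,
$$\operatorname{div}(ab)=a\left(\operatorname{div}b-\lambda\frac{\nabla V_0\cdot b}{(2-V_0)^2}\right),$$
which is positive for large $\lambda$ by (2). This gives a partial sum with $E_1\subset P(S)$.

*Claim.* Let $\hat S$ be a partial sum, and let $K,K'\subset\mathcal C$ be compact with $E_1\subseteq K\subset P(S)$. One can add finitely many terms, supported outside $K$ and of arbitrarily small total mass, to obtain a partial sum $\hat S'$ with $P(S')\supseteq P(S)\cup K'$.

Scaling an addition by a factor in $(0,1]$ preserves the conclusion, so the mass can be ignored. Averaging finitely many additions gives the union of their positivity sets. By compactness, it suffices to treat one point $x\notin P(S)$.

Suppose $x\notin Q$. Follow the path of Lemma 2 and stop when it is in $P(S)$ but has not yet met $K$. Let $\sigma\ge0$ be a smooth bump with $\sigma(x)>0$. Transport it as a density by the successive flows, and call the result $\sigma_t$. On an arc with field $F$ and time interval $[t',t'']$, we have $\partial_t\sigma_t+\operatorname{div}(\sigma_tF)=0$. Therefore
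$$\operatorname{div}\left(F\int_{t'}^{t''}\sigma_t\,dt\right)=\sigma_{t'}-\sigma_{t''}.$$

If the bump has small support, these integrals are the coefficients of terms supported outside $K$. Their total divergence is $\sigma-\sigma_{\rm end}$. Here $\sigma_{\rm end}$ has compact support in $P(S)\setminus K$, where $\operatorname{div}S>0$. Adding a small multiple of these terms handles $x$. This proves the claim whenever $K'\cap Q=\emptyset$.

Suppose $x\in Q$. Choose a closed ball $B\subset\mathcal C\setminus K$ centered at $x$ and containing no other point of $Q$. Choose a bump $a\ge0$ supported in $B$ and equal to $1$ near $x$. By Lemma 1, $\operatorname{div}(ab)>0$ on a smaller open ball $B'$. Apply the case already proved to $B\setminus B'$, and then add a small multiple of $a\hat f(\cdot,\kappa_b)$. The claim follows.

Take compact sets $E_1=K_0\subset K_1\subset\cdots$ whose interiors exhaust $\mathcal C$. Apply the claim successively to $(K_j,K_{j+1})$, adding mass at most $2^{-j}$ each time. The resulting sum is locally finite, has finite mass, and has positive divergence on $\mathcal C\setminus\operatorname{int}E_1$.

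Finally, take a locally finite partition of unity $(\chi_j)_{j\ge1}$ on $\mathcal C$ with compact supports, and add $\sum_j\eta_j\chi_j\hat f(\cdot,\kappa_b)$. Choose $\eta_j>0$ so that the $j$th term has mass at most $2^{-j}$ and changes the divergence outside $\operatorname{int}E_1$ by at most the fraction $2^{-j-1}$. This makes $\rho_b$ positive everywhere. ∎

### A.3 Absorbing a flux into a feedback

In the next two lemmas, $N\subseteq\mathbb R^n$ is open, $\rho>0$ is smooth on $N$, $0\le a\in C_c^\infty(N)$, and $\varepsilon>0$.

**Lemma 4 (Paths in a Half-Space).** *Let $\hat G:N\times[0,1]\to\mathbb R^{n+1}$ be smooth, with $0\notin\operatorname{co}G(x,[0,1])$ for all $x\in N$. There are smooth $\rho'>0$ and $\tau:N\to[0,1]$, with $(\rho',\tau)=(\rho,0)$ outside a compact subset of $N$, such that*
$$\big\|\rho'\hat G(\cdot,\tau)-\rho\,\hat G(\cdot,0)-a\,\hat G(\cdot,1)\big\|<\varepsilon.$$

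*Proof.* Each point has a neighborhood on which $\xi\cdot G(x,t)>0$ for all $t$, for some constant vector $\xi$. Split $a$ by a finite partition of unity into pieces supported in such neighborhoods, and absorb them one at a time. If $\tau$ is the current function, use the path $t\mapsto\hat G(x,\tau(x)+t(1-\tau(x)))$ for the next piece. It thus suffices to treat a single $\xi$.

Dividing $\hat G$ by $\xi\cdot G$ and rescaling the densities accordingly, we may assume $\xi\cdot G\equiv1$.

Put $R=\rho+a$ and $\theta=a/R$, so that $\max\theta<1$. Choose $\chi\in C_c^\infty(N,[0,1])$ equal to $1$ on $\operatorname{supp}a$. For $0<2\delta<1-\max\theta$, set
$$\tau_*(x,s)=\chi(x)\,h\!\left(\frac s\delta\right)h\!\left(\frac{\theta(x)+2\delta-s}{\delta}\right),\qquad 0\le s\le1.$$
This extends to a smooth function of period one in $s$. Let $\hat H(x,s)=\hat G(x,\tau_*(x,s))$. Its mean over a period is
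$$\hat H_0(x)=(1-\theta)\hat G(x,0)+\theta\,\hat G(x,1)+2\delta\int_0^1\big[\hat G(x,\chi(x)h(r))-\hat G(x,0)\big]\,dr.$$
The integral is smooth, compactly supported and independent of $\delta$. Fix $\delta$ so small that
$$\big\|R\hat H_0-\rho\,\hat G(\cdot,0)-a\,\hat G(\cdot,1)\big\|<\varepsilon/2.$$

Define the corrector
$$w(x,s)=-\int_0^s\operatorname{div}_x\big(R(x)H(x,r)-R(x)H_0(x)\big)\,dr.$$
It is smooth, periodic in $s$, and zero for $x\notin\operatorname{supp}\chi$. For small $\eta>0$, put
$$\rho'(x)=R(x)+\eta\,w(x,\xi\cdot x/\eta),\qquad \tau(x)=\tau_*(x,\xi\cdot x/\eta).$$
Then $\rho'>0$, and $(\rho',\tau)=(\rho,0)$ outside $\operatorname{supp}\chi$. Since $\xi\cdot H\equiv1$, the chain rule gives
$$\begin{aligned}\operatorname{div}\big(\rho'G(\cdot,\tau)\big)&=\operatorname{div}_x(RH)+\eta\operatorname{div}_x(wH)+\eta^{-1}\partial_s(R+\eta w)\\&=\operatorname{div}(RH_0)+\eta\operatorname{div}_x(wH),\end{aligned}$$
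evaluated at $s=\xi\cdot x/\eta$. The last term tends to zero uniformly as $\eta\to0$. The mass of $\rho'\hat G(\cdot,\tau)-R\hat H_0$ also tends to zero, by periodic averaging. A small $\eta$ finishes the proof. ∎

The next lemma replaces the half-space by the complement of a single ray.

**Lemma 5 (Paths Avoiding a Ray).** *Let $\hat F:N\times[0,1]\to\mathbb R^{n+1}$ and $\hat Y:N\to\mathbb R^{n+1}$ be smooth, with*
$$0\notin[F(x,t),Y(x)]\qquad\text{for all }x\in N,\ t\in[0,1].$$
*There are smooth $\rho'>0$, $p:N\to[0,1]$ and $a'\ge0$, equal to $\rho$, $0$ and $0$ outside a compact subset of $N$, such that $p=1$ on a neighborhood of $\operatorname{supp}a'$ and*
$$\big\|\rho'\hat F(\cdot,p)+a'\hat Y-\rho\,\hat F(\cdot,0)-a\hat Y\big\|<\varepsilon.$$

*Proof.* Let $N_0$ be an open neighborhood of $\operatorname{supp}a$ with compact closure in $N$. For $x\in N_0$, the segments $[F(x,t),Y(x)]$ have distance at least some $d>0$ from zero.

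Choose an integer $M$ such that, with $t_k=k/M$,
$$|F(x,t)-F(x,t_k)|<d\qquad\text{for }x\in N_0,\ t\in[t_k,t_{k+1}].$$
Every convex combination of these vectors $F(x,t)$ and $Y(x)$ is then at distance less than $d$ from $[F(x,t_k),Y(x)]$. Hence
$$0\notin\operatorname{co}\big(F(x,[t_k,t_{k+1}])\cup\{Y(x)\}\big). \tag{9}$$

Start with $(\rho_0,p_0,a_0)=(\rho,0,a)$. Suppose that $0\le p_k\le t_k$, and that $p_k=t_k$ on an open set $N_k\subseteq N_0$ containing the compact set $\operatorname{supp}a_k$. Choose $\Lambda$ so large that $\|a_k\hat F(\cdot,t_{k+1})\|/\Lambda<\varepsilon/(2M)$, and define
$$\hat G(x,t)=\hat F\big(x,t_k+h(3t)/M\big)+\Lambda\,h(3t-2)\,\hat Y(x).$$
By (9), $0\notin\operatorname{co}G(x,[0,1])$. Also,
$$\hat G(\cdot,0)=\hat F(\cdot,t_k),\qquad \frac{a_k}{\Lambda}\hat G(\cdot,1)=a_k\hat Y+\frac{a_k}{\Lambda}\hat F(\cdot,t_{k+1}).$$

Apply Lemma 4 on $N_k$, with densities $\rho_k$ and $a_k/\Lambda$ and tolerance $\varepsilon/(2M)$. Call its output $(\rho_{k+1},\tau)$, extended by $(\rho_k,0)$ outside $N_k$. Set
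$$p_{k+1}=p_k+h(3\tau)/M,\qquad a_{k+1}=\Lambda\rho_{k+1}h(3\tau-2),\qquad N_{k+1}=\{\tau>1/3\}.$$
Then $p_{k+1}=t_{k+1}$ on $N_{k+1}$, and $\operatorname{supp}a_{k+1}$ lies in the compact set $\{\tau\ge2/3\}\subset N_{k+1}$. On $N_k$,
$$\rho_{k+1}\hat F(\cdot,p_{k+1})+a_{k+1}\hat Y=\rho_{k+1}\hat G(\cdot,\tau),$$
and nothing changes elsewhere. Thus the total flux changes by less than $\varepsilon/M$ in the seminorm. After $M$ steps we obtain the result. ∎

### A.4 Proof of Theorem 1

Take $\hat J$ from Lemma 3. Choose a locally finite family of open sets $N_i\supset\operatorname{supp}a_i$ with compact closures in $\mathcal C\setminus(E_1\cup Z\cup Z_{u_i})$. Put
$$\varepsilon_i=2^{-i-1}\min\Big\{1,\ \min_{\overline N_i}\operatorname{div}J\Big\}>0.$$
We will absorb the $i$th term by changes supported in $N_i$, with total error below $\varepsilon_i$.

**Step 1: a one-dimensional set of inputs.** Since $f(\cdot,u_i)\ne0$ on $\overline N_i$, there is a closed ball $B_i\subset U$ centered at $u_i$ such that
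$$0\notin\operatorname{co}f(x,B_i)\qquad\text{for }x\in\overline N_i. \tag{10}$$
Let $U_i$ be the convex hull of $\kappa_b(\overline N_i)$ and of the finitely many $B_j$ with $\overline N_j\cap\overline N_i\ne\emptyset$. It is a compact subset of $U$. The set
$$C_i=\{x\in\operatorname{supp}a_i:\ 0\in\operatorname{co}f(x,U_i)\}$$
is compact, and the second alternative of (b2) holds at each of its points.

By compactness, any ball about $u_i$ contains finitely many inputs $u_{i1},\dots,u_{ir_i}$ whose velocities span at least three dimensions at every point of $C_i$. If $C_i$ is empty, use the single input $u_i$. Choose these inputs in a ball inside $B_i$ so small that
$$\hat Y_i=\frac1{r_i}\sum_l\hat f(\cdot,u_{il})\quad\text{satisfies}\quad\big\|a_i\hat Y_i-a_i\hat f(\cdot,u_i)\big\|<\varepsilon_i/2. \tag{11}$$

After doing this for all $i$, define
$$T(x)=\{\kappa_b(x)\}\cup\bigcup_{j:\,x\in\overline N_j}\Big([\kappa_b(x),u_j]\cup\bigcup_l[u_j,u_{jl}]\Big).$$
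For $x\in\overline N_i$, the set $T(x)$ is a finite union of segments in $U_i$. The map $f(x,\cdot)$ does not vanish on it, by the definition of $Z_{u_j}$ and by (10). The graph of $T$ over $\overline N_i$ is compact.

**Step 2: splitting into unopposed terms.** Call a field $Y$ *unopposed* at $x\in N_i$ if
$$0\notin[f(x,w),Y(x)]\qquad\text{for all }w\in T(x).$$
This condition is open in $x$, by compactness of the graph of $T$. For $\omega\in(0,\infty)^{r_i}$, let $\hat Y^\omega=\sum_l\omega_l\hat f(\cdot,u_{il})$.

Fix $x\in\operatorname{supp}a_i$. If $x\notin C_i$, every $Y^\omega$ is unopposed at $x$. If $x\in C_i$, then $Y^\omega$ is unopposed at $x$ unless
$$Y^\omega(x)\in\{-t\,f(x,w):\ t\ge0,\ w\in T(x)\}.$$
This cone has Hausdorff dimension at most two, while the linear map $\omega\mapsto Y^\omega(x)$ has rank at least three. Hence $Y^\omega$ is unopposed at $x$ for almost every $\omega$.

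In both cases there are positive weights $\omega^\pm$, with midpoint $(1/r_i,\dots,1/r_i)$, such that both $Y^{\omega^\pm}$ are unopposed near $x$. The identity
$$\hat Y_i=\tfrac12\big(\hat Y^{\omega^+}+\hat Y^{\omega^-}\big)$$
holds everywhere. A partition of unity therefore writes $a_i\hat Y_i$ exactly as a finite sum of terms $a\hat Y^\omega$. In each term, $a\ge0$ is smooth and compactly supported in an open set $N\subseteq N_i$ on which $Y^\omega$ is unopposed.

**Step 3: absorbing one term.** Call a smooth feedback $\kappa$ on $\mathcal C$ *tethered* if it is joined to $\kappa_b$ by a smooth homotopy whose values at each $x$ lie in $T(x)$. Let $\rho>0$ be smooth, let $\kappa$ be tethered, and let $a\hat Y^\omega$ be a term from Step 2. We replace
$$\rho\hat f(\cdot,\kappa)+a\hat Y^\omega$$
by a single flux $\rho''\hat f(\cdot,\kappa'')$, with $\kappa''$ tethered and arbitrarily small error. All changes will be compactly supported in $N$.

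For $x\in N$, let $\gamma(x,\cdot)$ follow the homotopy from $\kappa(x)$ to $\kappa_b(x)$ and then the segment to $u_i$. This path lies in $T(x)$. Since $Y^\omega$ is unopposed, Lemma 5 applies to $\hat F(x,t)=\hat f(x,\gamma(x,t))$. It replaces the flux by
$$\rho'\hat f(\cdot,\kappa')+\sum_l a'\omega_l\,\hat f(\cdot,u_{il}),\qquad \kappa'=\gamma(\cdot,p),$$
where $\kappa'=u_i$ on an open set $N'\subseteq N$ containing $\operatorname{supp}a'$.

Now absorb the summands $l=1,\dots,r_i$ in turn, using Lemma 4 on $N'$. For the $l$th summand, use the path that goes straight from the current feedback value to $u_i$ and then straight to $u_{il}$. By induction, the current values on $N'$ lie in the star $\bigcup_k[u_i,u_{ik}]$. The path lies in this star too, and hence in $B_i\cap T(x)$. By (10), Lemma 4 applies.

In each of these operations, the new feedback has the form $\gamma(x,p(x))$. Here $p$ is compactly supported and $\gamma(x,\cdot)$ is a path in $T(x)$ starting at the old feedback. The homotopy $\gamma(x,tp(x))$ shows that the new feedback is tethered.

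**Step 4: passing to the limit.** Start from $(\rho_b,\kappa_b)$ and absorb the terms with $i=1,2,\dots$ in order. Allow total error $\varepsilon_i/2$ for the finitely many terms of index $i$. Since $(N_i)$ is locally finite, the process is eventually constant on each compact subset of $\mathcal C$. It defines smooth $\rho>0$ and $\kappa:\mathcal C\to U$, with $\kappa=\kappa_0$ on $E_1$.

Including (11), the errors give
$$\operatorname{div}\big(\rho f(\cdot,\kappa)\big)(x)\ \ge\ \operatorname{div}J(x)-\sum_{i:\,x\in N_i}\varepsilon_i\ \ge\ \tfrac12\operatorname{div}J(x)>0$$
outside $\operatorname{int}E_1$. This is (6).

After any finite number of indices, the mass of the single flux constructed so far is at most $\operatorname{mass}\hat J+1$. Fatou's lemma gives
$$\int_{\mathcal C}\rho(x)\,c(x,\kappa(x))\,dx<\infty. \tag{12}$$
Since $c\ge1$, the density $\rho$ is integrable.

**Step 5: convergence.** We finish with the argument of [11]. Put
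$$\tilde F=\frac{f(\cdot,\kappa)}{c(\cdot,\kappa)},\qquad \tilde\rho=\rho\,c(\cdot,\kappa).$$
The field $\tilde F$ has the same oriented orbits as the closed loop. Its flow $\Phi_t$ is complete on $\mathcal C$, because $|\nabla\Psi\cdot\tilde F|\le1$ and $\Psi$ is proper. By (12), the measure $\nu=\tilde\rho\,dx$ is finite.

Let $S$ be the Borel set of points whose forward orbit never meets $E_1$. For $x\in S$ and $t\ge0$, Liouville's formula and (6) give
$$\frac d{dt}\Big[\tilde\rho(\Phi_tx)\det D\Phi_t(x)\Big]=\operatorname{div}(\tilde\rho\tilde F)(\Phi_tx)\,\det D\Phi_t(x)>0.$$
If $\mu(S)>0$, a change of variables yields $\nu(\Phi_1S)>\nu(S)$. This contradicts $\Phi_1S\subseteq S$. Thus almost every orbit reaches $E_1$, and then converges to the origin by (2). ∎

### A.5 Proof of Theorem 2(a)

The source $D\times U$ has dimension $n+m$. Consider three closed algebraic conditions on the jet of $f$.

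1. $f=0$ and $\operatorname{rank}[A\ \ B]<n$. This has codimension $n+m+1$.
2. $f=0$ and $\operatorname{rank}[B\ \ AB]\le1$. The condition $B=0$ has codimension $nm$. The condition that $B$ has rank one and an $A$-invariant range has codimension $(n-1)(m-1)+(n-1)=m(n-1)$. The total codimension is thus at least $n+m(n-1)>n+m$.
3. The vectors $\partial_{u_1}^kf$, $1\le k\le2n+m$, do not span $\mathbb R^n$. This has codimension $n+m+1$.

By jet transversality, an open dense set of systems avoids all three. Avoiding the first two gives Assumption 2(a).

A covector annihilating $f(x,U')$, with $U'$ open, annihilates all input derivatives of $f$ there. Avoiding the third condition therefore makes $f(x,U')$ span $\mathbb R^n$. This gives Assumption 2(b) with $Z=\emptyset$.

Assumption 2 does not refer to the choice of origin, so Theorem 1 applies at every equilibrium with a stabilizable linearization. ∎

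### A.6 Proof of Theorem 3

**(Soundness)** Suppose a candidate passes, and let $R=\{x\in X:V(x)\le1\}$. By (4), the derivative of $V$ along the true closed loop is negative on the compact set $R\setminus\operatorname{int}E_{1/2}$. By (3), $R$ does not meet $\partial X$.

A solution starting in $R$ therefore stays in $R$ until it reaches $E_{1/2}$, which it does in finite time. There $\kappa_\pi=\kappa_0$, so the solution converges and the origin is exponentially stable. Hence $R\subseteq\mathcal C$, and (5) gives $v<\mu(K\cap\mathcal C)$.

**(Completeness)** Suppose $v<\mu(K\cap\mathcal C)$, and take $\kappa$ and $\mathcal A$ from Theorem 1. Let $W$ be a smooth proper Lyapunov function on $\mathcal A$. Since $\mathcal A$ has full measure in $\mathcal C$, we can scale $W$ so that
$$E_1\subset\{W\le\tfrac12\},\qquad \mu\big(K\cap\{W\le\tfrac12\}\big)>v.$$
Choose a finite union $X\subset\mathcal A$ of compact rational boxes with $\{W\le2\}\subset\operatorname{int}X$. On $X\setminus\operatorname{int}E_{1/2}$, the function $\nabla W\cdot f(\cdot,\kappa)$ has a negative maximum.

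Approximate $W$ in $C^1(X)$ by a network $V$, and $\kappa$ uniformly on $X$ by a network $\pi$, both with rational weights. Since $\kappa=\kappa_0$ on $E_1$, we have $\kappa_\pi-\kappa=(1-\zeta)(\pi-\kappa)$. For sufficiently good approximations, (3) and (5) hold and, for some $\beta>0$,
$$\nabla V\cdot f(\cdot,\kappa_\pi)\le-\beta\quad\text{on }X\setminus\operatorname{int}E_{1/2}.$$

The left side of (4) is then at most $-\beta+2|\nabla V|e$. As $j\to\infty$, the error $e$ and the widths of the interval enclosures tend to zero uniformly on the relevant compact sets. Conditions (3) and (4) are strict inequalities, or disjunctions of strict inequalities, on compact sets, so they are eventually verified. Condition (5) is witnessed by finitely many grid boxes. The algorithm therefore stops. ∎

## Appendix B: Examples

Here we prove Theorem 2(b). If $m>1$, let (7) and (8) depend only on the first input. Let $\tilde f$ range over a small Whitney $C^1$ neighborhood of the example.

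### B.1 The scalar obstruction

In (7), take $u=-1$ when $x^2\le3/2$ and $u=1$ otherwise. This gives $P_1P_2\le-7/4$. For $u=-1$, the linearization at the origin is $\dot x=-10x$. Hence $\tilde f$, with this input, has an exponentially stable equilibrium near $0$, and its null-controllable set is $\mathbb R$.

Let $\kappa$ be a continuous feedback, and evaluate $P_1,P_2$ along its graph. We claim that $P_1P_2\ge1/4$ at some $x_*\in[1/2,2]$.

At $x=1/2$ we have $P_1\ge3/4$, so the claim holds unless $P_2<P_1$ there. At $x=2$ we have $P_2\ge2$, so it holds unless $P_1<P_2$ there. In the remaining case, $P_1=P_2$ at an intermediate point. Since $P_1+P_2=2u^2+1\ge1$, the claim follows.

If $|\tilde f-f|<1/8$, then $\tilde f(x_*,\kappa(x_*))>0$. No state $x>2$ is attracted. ∎

Now append $\dot z=-z$, $z\in\mathbb R^{n-1}$, to (7). This system satisfies Assumption 1 and has $\mathcal C=\mathbb R^n$. For any continuous feedback, the argument above gives $\dot x>0$ at some point $(x_*,0)$, and hence at $(x_*,z)$ for $|z|\le\delta$, with $\delta>0$ small. The open set $\{x>x_*,\ |z|<\delta\}$ is not attracted. Thus Theorem 1 is false in every dimension if Assumption 2 is omitted.

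### B.2 The planar obstruction

For (8), assume $|\tilde f-f|<1/2$ everywhere and $|\partial_x\tilde f(x,0)+I|<1/2$ on the closed unit disk. With input zero, the disk is strictly invariant and the flow on it is a contraction. The disk is therefore attracted to an exponentially stable equilibrium in its interior.

At each $|x|\ge1$, some input gives $f=-x$, and hence $x\cdot\tilde f<-|x|^2/2$. By compactness, piecewise constant inputs steer every state into the disk. Thus $\mathcal C=\mathbb R^2$.

Suppose a locally Lipschitz feedback attracts a state with $|x|>4$. Its orbit contains an arc $x(t)$, $0\le t\le T$, with $|x(0)|=4$, $|x(T)|=1$, and $1<|x(t)|<4$ in between. This arc is injective, because the orbit is not periodic.

Let $z=\log x$ be a continuous logarithm along the arc. Then
$$\dot z=-e^{i\alpha}(1+\Delta),\qquad|\Delta|<\tfrac12,$$
where $\alpha$ varies continuously from $2\pi$ to $0$. The argument of $\dot z$ thus changes by more than $2\pi-\pi/3$ in absolute value.

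We now use Hopf's secant argument. On the triangle $0\le s\le t\le T$, the map
$$(s,t)\mapsto\frac{z(t)-z(s)}{t-s},$$
extended by $\dot z$ on the diagonal, is continuous and nowhere zero. Its real part is negative on the sides $s=0$ and $t=T$. The triangle is simply connected, so the change of argument along the diagonal equals the change along these two sides. That change is less than $\pi$ in absolute value, a contradiction. Hence no state with $|x|>4$ is attracted. ∎

## Appendix C: Limitations and future work

1. The feedback oscillates on many scales. We give no bound on its derivatives, on network size, or on the number of samples. Algorithm 1 establishes completeness and is not proposed as an efficient method.
2. Smoothness is asserted on $\mathcal C$, not up to its boundary. Finite networks are shown to certify every volume below the optimum, and we do not claim that they attain it.
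3. Assumption 2 is sufficient and generic, but it is not necessary. One case left open is that of accessible systems with $n\ge3$ whose velocities wind around zero inside a nonintegrable field of planes.
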